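# Double sampling when the follow-up is itself biased: branching validation and its limits

Claude

*Autonomous unpublished manuscript*

**Summary.** Double sampling handles outcomes that are missing not at random by contacting some of the affected patients. It presumes that willingness to answer does not depend on the outcome and that the answers are correct. Levis et al. (2022) suggested also contacting patients whose outcomes are on record, and left open how to choose them and how to use their answers. We settle this question in the minimax sense for discrete outcomes, when both groups share an unknown and unstructured mechanism of refusal and misreporting. Suppose a correct answer is more probable than a wrong one by a margin $\kappa$. Then a branching design with $m$ contacts has error of order $\kappa^{-2}m^{-1/2}$ in a large cohort, whatever the number of outcome values and strata. No design does better. The design uses about $\kappa^{-1}\log m$ waves of contact, this order is necessary, and no design with a bounded number of waves is uniformly consistent. If answers are correct with probability only $t<1/2$, no design is uniformly consistent, even for well-conditioned mechanisms. For reversible mechanisms with eigenvalues at least $t$, the minimax error is $m^{-(2/\pi)\arcsin\sqrt t}$ up to logarithmic factors.

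**Key words:** Causal inference; Double sampling; Minimax estimation; Missing data; Recall bias; Study design.

## 1. Introduction

Outcomes in electronic health records (EHR) are often missing not at random (MNAR). One remedy is double sampling, in which the missing values are sought for a subsample (Hansen and Hurwitz, 1946; Frangakis and Rubin, 2001). Levis et al. (2022) developed its efficiency theory for causal effects and for general coarsened data. They closed with two concerns: engagement with the follow-up may depend on the outcome, and those who engage may recall it incorrectly. For the second concern they proposed surveying some patients whose outcomes are recorded, and they posed the design and analysis of such a study as open questions.

Identification in this setting is well understood. The survey response acts as a shadow variable (d'Haultfoeuille, 2010; Miao and Tchetgen Tchetgen, 2016), and one can invert a misclassification matrix estimated from validation data (Greenland, 1988). Existing guarantees for estimation, however, deteriorate with the number of categories (Lipton et al., 2018), or need models or convergence rates for nuisance functions (Li et al., 2023). A survey of a thousand patients cannot estimate how each combination of outcome and covariates is misreported. Multiwave validation has been used to improve the allocation, and hence the constant in the variance (McIsaac and Cook, 2015; Lotspeich et al., 2021; Kluger and Bates, 2026). In several standard problems, adaptivity provably offers no more than that (Armstrong, 2022; see also Tao, 2026).

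In this paper we show that the reporting mechanism need not be estimated. When a patient reports a value, we contact a patient whose *recorded* outcome equals that value, and we repeat this whenever the answer is not correct. An alternating sum over the resulting tree removes the biases from refusal and from recall together (Theorem 1). The design is minimax rate-optimal, and its sequential nature is needed even for consistency (Theorem 2). We also determine what happens when correct answers are a minority (Theorem 3). To our knowledge, these are the first minimax results for validation designs with an unstructured reporting mechanism.

Several ingredients have precedents. Simulating a Neumann series goes back to von Neumann and Ulam (Forsythe and Leibler, 1950), and Küchenhoff et al. (2006) extrapolate from powers of a given misclassification matrix. The closest procedure we know comes from quantum measurement. Wang et al. (2021) feed the output of an unknown noisy device back into it, under a majority condition like ours. Their binomial weights inflate the variance exponentially in the length of the chain, and branching avoids this loss. Our lower bounds borrow the reduction to tree exploration from property testing (Goldreich and Ron, 2002). The use of complex analysis in Theorem 3 follows work on population recovery, where the channel is known (Polyanskiy et al., 2017). Proofs not given in the text are in Appendices A and B.

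## 2. A hypothetical EHR-based study with imperfect follow-up

### 2.1 Context, notation and terminology

Consider a comparison of two bariatric procedures in a cohort of $n$ patients. Confounders $L_i$ and treatment $A_i$ are always available. The outcome $Y_i$, such as a category of weight change, takes finitely many values and is recorded when $R_i=1$. Let $W_i$ be a finite-valued function of $(L_i,A_i)$ that captures whatever else affects how a patient answers a survey. We call $x_i=(W_i,Y_i)$ the patient's *type*. The number $N$ of possible types is unrestricted. Write $\mathcal M$ for the set of patients with missing outcomes, $\mathcal R_x$ for the recorded patients of type $x$, and $k_x=|\mathcal R_x|$.

A contacted patient either refuses or reports an outcome, which together with $W_i$ gives a reported type. Denote the result by $Z_i$, with $Z_i=\varnothing$ for a refusal. Functions of types are set to zero at $\varnothing$. Each patient has one report, so asking twice gives nothing new.

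Except in Corollary 1, we condition on all $(L_i,A_i,Y_i,R_i)$. Nothing is therefore assumed about why outcomes are missing. Given these variables, the reports are taken to be independent. The target is

$$\theta=\sum_{i\in\mathcal M}p_i f_i(x_i),$$

where $p$ is a known probability vector and the $f_i$ are known functions with $|f_i|\le1$. Up to scale, this is the unavailable part of any weighting estimator of a treatment effect. Let $G(x)=\sum_{i\in\mathcal M:\,x_i=x}p_i$.

An *$r$-wave design* contacts patients in $r$ batches. Each batch may depend on the EHR, on earlier batches and on randomization. We write $\|\cdot\|$ for the $L_2$ norm of a random variable, and $\|\cdot\|_\infty$ for the largest absolute row sum of a matrix.

### 2.2 Analysis strategy #1

The simplest strategy contacts only patients in $\mathcal M$, reweights those who answer, and treats their reports as true. This is valid under the assumptions of Levis et al. (2022). If refusal depends on $Y$, or if reports are wrong, it is generally biased however many patients are contacted.

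### 2.3 Identification

We replace those assumptions with the following two.

**Assumption 1 (Shared reporting mechanism).** There is an unknown matrix $K$ such that $P(Z_i=z)=K(x_i,z)$ for every type $z$ and every patient $i$, whether recorded or missing.

**Assumption 2 (Correct answers outnumber wrong ones).** For some known $\kappa>0$ and every type $x$,
$$K(x,x)-\sum_{z\ne x}K(x,z)\ge\kappa .$$

The refusal probability is $1-\sum_zK(x,z)$. It may exceed one half and may depend on the outcome. Wrong answers may take any values. Conditions like Assumption 2 are common in work on misclassification (e.g., Molinari, 2008), and the next result is standard.

**Proposition 1.** *Under Assumptions 1 and 2, $K^{-1}=\sum_{j\ge0}(I-K)^j$, $\|K^{-1}\|_\infty\le1/\kappa$, and $\theta=\sum_ip_i\,\mathbb E[(K^{-1}f_i)(Z_i)]$.*

*Proof.* Row $x$ of $I-K$ has absolute sum $1-K(x,x)+\sum_{z\ne x}K(x,z)\le1-\kappa$, which gives the first two claims. The third holds because $\mathbb E[b(Z_i)]=(Kb)(x_i)$ for every function $b$. $\square$

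### 2.4 Analysis strategy #2

Proposition 1 suggests contacting missing and recorded patients in a single wave, estimating $K$ from the latter, and inverting the estimate. This works when $N$ is small relative to the number of contacts. In the spirit of Robins and Ritov (1997), we seek guarantees that do not depend on $N$. Theorem 2 will show that no single-wave strategy has one, however the recorded patients are chosen.

## 3. Double sampling when refusal and recall bias are suspected

### 3.1 Analysis strategy #3: branching validation

Fix a budget $m\ge2/\kappa$ and a number of waves $r\ge1$. Let $\mathcal X=\{x:k_x\ge5r/\kappa\}$, and recode any report outside $\mathcal X$ as a refusal. This preserves Assumption 2 for $x\in\mathcal X$.

The design keeps track of *tokens*. Each token has a type, a sign, and a *history*, which is a set of recorded patients. Carry out the following steps $m_0=\lfloor\kappa m/2\rfloor$ times in parallel, with independent random choices.

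1. Draw $i\in\mathcal M$ with probability $p_i$ and obtain $Z_i$. Unless $Z_i=\varnothing$, create a token at level $0$ with type $Z_i$, sign $+1$ and empty history.
2. For $j=0,\dots,r-2$, take each token at level $j$, with type $x$, sign $s$ and history $H$. Choose $u$ uniformly from $\mathcal R_x\setminus H$ and obtain $Z_u$. Create the following tokens at level $j+1$, with history $H\cup\{u\}$:
   - none, if $Z_u=x$;
   - one token $(x,s)$, if $Z_u=\varnothing$;
   - two tokens $(x,s)$ and $(Z_u,-s)$, otherwise.
3. The *score* of the tree is the sum of $s\,f_i(x)$ over all its tokens $(x,s)$.

A patient who is selected more than once is contacted only once, and the report is reused. The estimator $\widehat\theta$ is the average of the $m_0$ scores.

The children of a token $(x,s)$ carry the signed measure $s(\delta_x-\delta_{Z_u})$, so each level applies $I-K$ in expectation. A correct answer makes the two terms cancel and ends the branch. Assumption 2 says exactly that the mean number of children is at most $1-\kappa$.

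To state the guarantee, define an effective cohort size $n_*$ by
$$\frac1{n_*}=\sum_{i\in\mathcal M}p_i^2+\sum_{x\in\mathcal X}\frac{G(x)^2}{k_x}.$$
We also let the missing patients depart from Assumption 1. Put $d_i=\sum_{z\in\mathcal X}|P(Z_i=z)-K(x_i,z)|$ if $x_i\in\mathcal X$, and $d_i=1$ otherwise. Let $\bar d=\sum_ip_id_i$.

**Theorem 1.** *Suppose Assumption 1 holds for the recorded patients and Assumption 2 holds. Then branching validation uses $r$ waves and at most $m$ contacts in expectation, and*
$$\|\widehat\theta-\theta\|\le\frac{4}{\kappa^2\sqrt m}+\frac{4}{\kappa^{3/2}\sqrt{n_*}}+\frac{3\bar d}{\kappa}+e^{-\kappa r/2}.$$

With $r=\lceil\kappa^{-1}\log m\rceil$, the last term is at most $m^{-1/2}$. A type then needs only of order $\kappa^{-2}\log m$ recorded patients to belong to $\mathcal X$.

The second term accounts for the reuse of reports. It depends only on the *true* types of the missing patients. Wrong answers may send most of the trees through the same few recorded patients, but the resulting errors cancel.

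### 3.2 Treatment effects

Suppose the analysis planned for complete data is $\widehat\tau_c=n^{-1}\sum_iv_iY_i$, where the $v_i$ can be computed from the EHR, $|v_i|\le\bar v$ and $|Y_i|\le1$. Inverse probability weighting and balancing estimators with bounded weights have this form. Put $V=n^{-1}\sum_{i\in\mathcal M}|v_i|$, $p_i=|v_i|/(nV)$ and $f_i(w,y)=\operatorname{sign}(v_i)\,y$. Define
$$\widehat\tau=\frac1n\sum_{i:R_i=1}v_iY_i+V\widehat\theta,$$
where the last term is zero if $V=0$.

**Corollary 1.** *Let the patients be i.i.d., with $P(R=1\mid W,Y)\ge\epsilon>0$. Under Assumptions 1 and 2, with $r=\lceil\kappa^{-1}\log m\rceil$, there is a universal constant $C$ such that*
$$\|\widehat\tau-\widehat\tau_c\|\le C\bar v\left\{\frac1{\kappa^2\sqrt m}+\frac1{\kappa^{3/2}\sqrt{\epsilon n}}+\frac{N\log m}{\kappa^3\epsilon n}\right\}.$$

For $m\le n$, the complete-data analysis is thus recovered to order $m^{-1/2}$ whenever $N\lesssim n/(\sqrt m\log m)$. The number of types is limited by the size of the EHR and may far exceed the size of the survey.

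### 3.3 The framework in practice

Assumption 1 allows refusal and recall to depend on the outcome. It does not allow them to depend further on $R$, and the term $3\bar d/\kappa$ bounds the effect of a violation.

One plausible violation can be removed entirely. Suppose missing patients are harder to reach by an unknown common factor $c\in(0,1]$, so that $P(Z_i=z)=cK(x_i,z)$ for $i\in\mathcal M$. The proof of Theorem 1 then gives the same bound for $\|\widehat\theta-c\theta\|$, with $d_i=\mathbb 1(x_i\notin\mathcal X)$. Scoring the same trees with $f_i\equiv1$ estimates $c$, and the ratio estimates $\theta$.

More generally, the trees do not depend on the $f_i$. One survey therefore serves all estimands that share the weights $p$.

### 3.4 Optimality, and the need for many waves

Call a cohort *large* if $|\mathcal M|\ge m$ and $k_x\ge m$ for every type. From here on we take equal weights $p_i$ and a common function $f_i=f$, and we impose Assumption 1.

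Let $\mathcal C$ be a class of large cohorts together with their mechanisms. Define
$$\mathcal E(m,r;\mathcal C)=\inf\,\sup_{\mathcal C}\|\widehat\theta-\theta\|.$$
The infimum is over all estimators and all $r$-wave designs that make at most $m$ contacts in expectation throughout $\mathcal C$. We write $r=\infty$ when the number of waves is unrestricted. Let $\mathcal C_\kappa$ be the class satisfying Assumption 2, with $N$ and $f$ arbitrary.

**Theorem 2.** *For all $0<\kappa\le1/4$, $m\ge1$ and $1\le r\le\infty$,*
$$\max\left\{\frac1{90}\min\Big(1,\frac1{\kappa^2\sqrt m}\Big),\ \Big(\frac{1-\kappa}{1+\kappa}\Big)^r\right\}\le\mathcal E(m,r;\mathcal C_\kappa)\le\min\left\{1,\ \frac{11}{\kappa^2\sqrt m}+e^{-\kappa r/2}\right\}.$$

This has three consequences.

- Branching validation is optimal in both $m$ and $\kappa$, up to a universal constant.
- If $K$ were known, Proposition 1 would give error at most $1/(\kappa\sqrt m)$. Not knowing $K$ changes the dependence on $\kappa$ but not the rate in $m$.
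- With $r$ fixed, the error stays bounded away from zero as $m\to\infty$. This rules out strategy #2, and also every design consisting of a pilot and a main wave. For the root-$m$ rate, order $\kappa^{-1}\log m$ waves are necessary and sufficient.

## 4. Double sampling when correct answers are a minority

### 4.1 A threshold at one half

Any mechanism with $K(x,x)\ge t>1/2$ for all $x$ satisfies Assumption 2. Identification, however, needs only that $K$ be invertible. One might therefore hope that a well-conditioned $K$ suffices for root-$m$ estimation. To examine this, fix $0<t<1/2$ and consider two classes of large cohorts.

- In $\mathcal W_t$, $K(x,x)\ge t$ for all $x$, and $\|K^{-1}\|_\infty\le2/t+1/(1-2t)$.
- In $\mathcal V_t$, there is a positive probability vector $\nu$ with $\nu(x)K(x,z)=\nu(z)K(z,x)$ and $G\le4\nu$, and all eigenvalues of $K$ are at least $t$.

The eigenvalue condition implies $K(x,x)\ge t$, as one sees by evaluating the quadratic form at an indicator.

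The second class contains a natural model of forgetting. A patient answers with a type-dependent probability $\pi(x)\ge\pi_0$, and then recalls exactly with probability $t_0$. Otherwise the patient has only a noisy memory, and reports a draw from the corresponding posterior under a prior $\nu_0$. This mechanism is reversible for $\nu\propto\nu_0/\pi$ and has eigenvalues at least $\pi_0t_0$.

If $K$ were known, averaging $(K^{-1}f)(Z_i)$ would give error $O(m^{-1/2})$ in both classes. For $\mathcal V_t$ this follows from $GK\le4\nu$ and $\|K^{-1}f\|_{L_2(\nu)}\le1/t$.

**Theorem 3.** *Let $0<t<1/2$ and $\gamma=\frac2\pi\arcsin\sqrt t$.*

*(a) For every $m$, $\ \mathcal E(m,\infty;\mathcal W_t)\ge(1-2t)/(1-t)$.*

*(b) There are constants $c,C>0$ such that, for all sufficiently large $m$,*
$$\frac{c\,m^{-\gamma}}{\log^2m}\le\mathcal E(m,\infty;\mathcal V_t)\le C\,m^{-\gamma}\log^5m .$$

The exponent $\gamma$ increases to $1/2$ as $t\uparrow1/2$, and equals $1/3$ at $t=1/4$. The majority condition thus marks a real threshold, which arises only because $K$ is unknown.

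### 4.2 Analysis strategy #4

Below the threshold, the trees of strategy #3 can grow exponentially. For $\mathcal V_t$ we replace each tree by a single weighted path. Put $B=(K-tI)/(1-t)$ and $J=\lceil\log^2m\rceil$.

Sample $\lfloor m/(1+J^3)\rfloor$ missing patients without replacement. Start a path at each report, with $X_0=Z_i$ and weight $\omega_0=1$. A refusal at this stage scores zero.

From $X_j=x$, contact $J^2$ new patients in $\mathcal R_x$. Let $\widehat K(x,\cdot)$ be the empirical law of their reports, and put
$$\widehat B=\{\widehat K(x,\cdot)-t\delta_x\}/(1-t).$$
Draw $X_{j+1}$ with probability proportional to $|\widehat B|$, and set $\omega_{j+1}=\omega_j\|\widehat B\|_1\operatorname{sign}\widehat B(X_{j+1})$. If $\widehat B=0$, all later weights are zero.

The estimator averages $\sum_{j=0}^J\phi_j\omega_jf(X_j)$ over the paths, with coefficients $\phi_j$ given in (A.4). It attains the upper bound in Theorem 3(b).

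## 5. Imperfect follow-up for arbitrary coarsening

Theorem 1 does not use the fact that only an outcome is missing. Suppose the complete record is discrete and may be coarsened in any way. Take the type to be the whole record, let the survey ask for all of it, and let the recorded patients be the complete cases. Take $f_i$ to be a bounded complete-data influence function, rescaled and evaluated at a fit obtained before the follow-up. Theorem 1 then recovers the correction term of the complete-data one-step estimator, whatever the coarsening mechanism. The second-order remainder of that estimator is unchanged.

## 6. Discussion

A large EHR can supply a patient with almost any given true outcome. We have shown that this allows an investigator to correct an informative and inaccurate follow-up without modelling it, provided that validation is directed by the answers already received.

The results have limits. Types are discrete, and Assumption 1 is a substantive condition that the data cannot verify. The lower bounds concern the worst case, with more than $m^2$ types and no smoothness. They do not argue against strategy #2 when there are few types or a credible model. Open questions include how smoothness reduces the number of waves needed for continuous outcomes, and the exact logarithmic factor in Theorem 3(b).

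## Appendix A. Upper bounds

### A.1 The size of a tree

**Lemma 1.** *Grow a tree from one token with type in $\mathcal X$ and history $H$, for at most $r-|H|$ further levels. Let $D_j$ be the number of tokens $j$ levels below the start. Let $D_j'$ be the same count for a second tree, grown from the same token with the same reports and independent choices. Then*
$$\mathbb ED_j\le(1-\kappa)^j,\qquad\mathbb E(D_jD_j')\le(1-\kappa/2)^{2j},\qquad\mathbb E\Big(\sum_jD_j\Big)^2\le3/\kappa^3 .$$

*Proof.* The *address* of a token lists the patients chosen on the way to it, their reports, and the branch taken at each step. The event that an address occurs involves only those choices and reports.

Given this event, the token chooses a patient outside its history. That patient's report still has law $K(x,\cdot)$. The mean number of children is therefore
$$P(\text{refusal})+2P(\text{wrong})=1-P(\text{correct})+P(\text{wrong})\le1-\kappa.$$
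This proves the first bound.

Now condition also on the reports of a set $E$ of at most $r$ patients. A token chooses a member of $E$ with probability at most $r/(k_x-r)\le\kappa/4$, and it never has more than two children. Its mean number of children is then at most $1-\kappa/2$.

For the second bound, sum over the level-$j$ addresses of the first tree, taking $E$ to be the patients in the address. This gives $\mathbb E(D_jD_j')\le(1-\kappa)^j(1-\kappa/2)^j$.

For the third, condition on a level-$j$ address. The tree consists of $j$ ancestors, at most $j$ subtrees branching off the path, and the subtree of the token itself. Each subtree has conditional mean size at most $2/\kappa$. The whole tree thus has conditional mean size at most $3(j+1)/\kappa$. Summing over addresses gives the bound
$$\sum_j(1-\kappa)^j\,\frac{3(j+1)}{\kappa}=\frac3{\kappa^3}.\qquad\square$$

### A.2 Proof of Theorem 1

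Level $j$ is known after wave $j+1$, so $r$ waves suffice. By Lemma 1, the expected number of contacts is at most $m_0(1+1/\kappa)\le m$.

Let $\bar\theta$ be the conditional mean of $\widehat\theta$ given the reports of all $n$ patients. Given those reports, the scores are i.i.d. Each is bounded by the size of its tree, and $m_0\ge\kappa m/4$. Hence
$$\|\widehat\theta-\bar\theta\|\le\{3/(\kappa^3m_0)\}^{1/2}\le4/(\kappa^2\sqrt m).\tag{A.1}$$

*An exact identity.* Fix $i$ and omit it from the notation. For $x\in\mathcal X$ and $|H|+j\le r$, define $a_0^H(x)=f(x)$ and
$$a_j^H(x)=\frac1{|\mathcal R_x\setminus H|}\sum_{u\in\mathcal R_x\setminus H}\Big\{a_{j-1}^{H\cup\{u\}}(x)-a_{j-1}^{H\cup\{u\}}(Z_u)\Big\}.$$
This is the conditional mean, given the reports, of the signed sum $j$ levels below a token $(x,+1)$ with history $H$. Write $a_j$ when $H$ is empty and $a_j^u$ when $H=\{u\}$. We use three facts.

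1. $\|a_j^H(x)\|\le(1-\kappa/2)^j$. This follows from the second bound in Lemma 1.
2. $a_j^H(x)$ is a sum of functions that each involve at most $j$ reports, none of them from $H$. This follows by induction, on writing $a(Z_u)=\sum_z\mathbb 1(Z_u=z)a(z)$.
3. For $j<r$ and $x,z\in\mathcal X$, we have $k_x^{-1}\sum_{u\in\mathcal R_x}a_j^u(z)=a_j(z)$.

To verify fact 3, order each set $\mathcal R_{x'}\setminus H$ uniformly at random. Let every token take the first patient of its type who is not in its history. By induction and linearity, the conditional mean of the signed sum at level $j$ is again $a_j^H$. That sum involves only the first $j$ entries of each ordering. Deleting a uniformly chosen member of $\mathcal R_x$ beforehand does not change the law of those entries.

By the recursion and fact 3,
$$a_{j+1}(x)=a_j(x)-\frac1{k_x}\sum_{u\in\mathcal R_x}a_j^u(Z_u).$$
Put $b=\sum_{j<r}a_j$ and $b^u=\sum_{j<r}a_j^u$. Summing over $j<r$ gives, for every realization of the reports,
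$$\frac1{k_x}\sum_{u\in\mathcal R_x}b^u(Z_u)=f(x)-a_r(x).\tag{A.2}$$

*Decomposition of the error.* Restore the index $i$. Then $\bar\theta=\sum_ip_ib_i(Z_i)$, where $b_i$ depends only on the reports of recorded patients and $\|b_i(z)\|\le2/\kappa$. Write $Q_ib_i=\sum_{z\in\mathcal X}P(Z_i=z)b_i(z)$, and restrict $K$ to $\mathcal X$. We have $\bar\theta-\theta=T_1+T_2+T_3$, with

$$T_1=\sum_ip_i\{b_i(Z_i)-Q_ib_i\},$$

$$T_2=\sum_{i:x_i\in\mathcal X}p_i\{Q_ib_i-(Kb_i)(x_i)\}+\sum_{i:x_i\notin\mathcal X}p_i\{Q_ib_i-f_i(x_i)\},$$

$$T_3=\sum_{i:x_i\in\mathcal X}p_i\{(Kb_i)(x_i)-f_i(x_i)\}.$$

Given the reports of the recorded patients, the summands of $T_1$ are independent and centred. So $\|T_1\|\le(2/\kappa)(\sum_ip_i^2)^{1/2}$. Minkowski's inequality gives $\|T_2\|\le3\bar d/\kappa$.

By (A.2) and fact 3,
$$T_3=-\sum_{j<r}\sum_u\Delta_{j,u}-\sum_{i:x_i\in\mathcal X}p_i\,a_{i,r}(x_i),\tag{A.3}$$
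where, for $x\in\mathcal X$ and $u\in\mathcal R_x$,
$$\Delta_{j,u}=\frac1{k_x}\sum_{i:x_i=x}p_i\big\{a^u_{i,j}(Z_u)-(Ka^u_{i,j})(x)\big\}.$$
By fact 1, the last sum in (A.3) has norm at most $e^{-\kappa r/2}$.

Since $a^u_{i,j}$ does not involve $Z_u$, the variable $\Delta_{j,u}$ has mean zero given all the other reports. For the same reason,
$$\|\Delta_{j,u}\|\le(1-\kappa/2)^jG(x)/k_x.$$

Now take the orthogonal Hoeffding decomposition $\Delta_{j,u}=\sum_S\Delta_{j,u,S}$, indexed by sets $S$ of independent reports (Efron and Stein, 1981). The mean-zero property and fact 2 show that only sets with $u\in S$ and $|S|\le j+1$ contribute. By orthogonality and the Cauchy–Schwarz inequality,
$$\Big\|\sum_u\Delta_{j,u}\Big\|^2=\sum_S\Big\|\sum_{u\in S}\Delta_{j,u,S}\Big\|^2\le(j+1)\sum_u\|\Delta_{j,u}\|^2\le(j+1)(1-\kappa/2)^{2j}\sum_{x\in\mathcal X}\frac{G(x)^2}{k_x}.$$
Cauchy–Schwarz also gives $\sum_j\sqrt{j+1}\,(1-\kappa/2)^j\le(2/\kappa)^{3/2}$.

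Hence $T_1$ and the first sum in (A.3) together have norm at most $\sqrt{12}\,\kappa^{-3/2}n_*^{-1/2}$. Adding (A.1) and the remaining terms proves the theorem. $\square$

### A.3 Proof of Corollary 1

Apply Theorem 1 conditionally on the cohort and multiply by $V\le\bar v$. It remains to bound $Vn_*^{-1/2}$ and $V\bar d$ in $L_2$.

Let $n_x$ be the number of patients of type $x$, and let $M_x=n_x-k_x$. Given $n_x$, the count $k_x$ is binomial with success probability at least $\epsilon$. So $\mathbb E\{1/(k_x+1)\mid n_x\}\le1/\{\epsilon(n_x+1)\}$, and
$$\mathbb E\frac{V^2}{n_*}\le\frac{\bar v^2}{n^2}\,\mathbb E\Big(n+\sum_x\frac{2n_x^2}{k_x+1}\Big)\le\frac{3\bar v^2}{\epsilon n}.$$

Next let $k=\lceil5r/\kappa\rceil$, which is $O(\kappa^{-2}\log m)$. Then
$$V\bar d\le\frac{\bar v}n\sum_xM_x\mathbb 1(k_x<k).$$
Each summand is at most the number of failures before the $k$th success in Bernoulli trials with success probability at least $\epsilon$. That number is a sum of $k$ geometric variables, so its $L_2$ norm is at most $\sqrt2k/\epsilon$. Summing over the $N$ types completes the proof. $\square$

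### A.4 The upper bound in Theorem 2

The estimator $0$ has error at most $1$, which suffices when $m<100\kappa^{-4}$.

Otherwise use branching validation with $r'=\min(r,\lceil\kappa^{-1}\log m\rceil)$ waves. Then $5r'/\kappa\le10\kappa^{-2}\log m\le m$. So $\mathcal X$ contains every type, $\bar d=0$ and $n_*\ge m/2$. Also $e^{-\kappa r'/2}\le e^{-\kappa r/2}+m^{-1/2}$. Theorem 1 gives the claim, since $4+4\sqrt2+1<11$. $\square$

### A.5 The upper bound in Theorem 3(b)

Put $a=t/(1-t)<1$ and $\beta=(\log m)/\pi$. Then $2\beta\arctan\sqrt a=\gamma\log m$. Define
$$\psi(z)=\cos(2\beta\operatorname{artanh}z).$$
This function is even and analytic in the unit disc, and $|\psi|\le1$ on $(-1,1)$. Since $|\operatorname{Im}\operatorname{artanh}z|<\pi/4$, we have $|\psi|\le\cosh(\beta\pi/2)\le\sqrt m$ throughout the disc.

Let $\rho=1-1/\log m$ and
$$\eta=\frac1{\psi(\mathrm i\rho\sqrt a)}=\frac1{\cosh\{2\beta\arctan(\rho\sqrt a)\}}.$$
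Then $m^{-1/2}\le\eta\le4m^{-\gamma}$. Define the coefficients $\phi_j$ by
$$\sum_{j\ge0}\phi_j\lambda^j=\frac{1-\eta\,\psi(\rho\sqrt\lambda)}{t+(1-t)\lambda}.\tag{A.4}$$
The numerator vanishes at $\lambda=-a$, so the right side is analytic for $|\lambda|<\rho^{-2}$. On $|\lambda|=1/\rho$ its modulus is at most $4\eta\sqrt m\log m$. Cauchy's estimate and $\rho^J\le1/m$ give, for large $m$,
$$\sum_j|\phi_j|\le4\eta\sqrt m\log^2m,\qquad\sum_{j>J}|\phi_j|\le\eta .$$
With $\Phi(\lambda)=\sum_{j\le J}\phi_j\lambda^j$, it follows that
$$|1-\{t+(1-t)\lambda\}\Phi(\lambda)|\le2\eta\qquad\text{for }\lambda\in[0,1].$$

*Bias.* Strategy #4 makes at most $m$ contacts, so new patients are always available. Each $\widehat B$ is conditionally unbiased for $B(x,\cdot)$. The estimator therefore has mean $GK\Phi(B)f$. The operator $B$ is self-adjoint on $L_2(\nu)$ with spectrum in $[0,1]$, and $\|G/\nu\|_{L_2(\nu)}\le2$. The bias is thus at most $4\eta$.

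*Variance.* Because $K(x,x)\ge t$,
$$\|\widehat B\|_1\le1+\frac{2\{t-\widehat K(x,x)\}_+}{1-t}\le1+4|\widehat K(x,x)-K(x,x)|.$$
The right side has conditional $L_2$ norm at most $1+2/J$. Hence $\|\omega_j\|\le e^2$ for $j\le J$, and each score has norm at most $e^2\sum_j|\phi_j|$.

Given the sampled missing patients, the paths are independent. Sampling without replacement does not increase the variance of an average. There are of order $m/\log^6m$ paths, so the standard deviation is $O(\eta\log^5m)$. $\square$

## Appendix B. Lower bounds

### B.1 Reduction to a tree experiment

A *base model* consists of:

- a finite state space $\mathcal S$ and a function $f:\mathcal S\to[-1,1]$;
- probabilities $\alpha(s)$ and a nonnegative matrix $\Lambda$, with $\alpha(s)+\sum_{s'}\Lambda(s,s')\le1$;
- two distributions $G_0$ and $G_1$ on $\mathcal S$.

Put $\bar K=\operatorname{diag}(\alpha)+\Lambda$.

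In the *tree experiment* under hypothesis $b\in\{0,1\}$, there are two kinds of contact. A root contact creates a node in state $s$ with probability $(G_b\bar K)(s)$, and is otherwise refused. A contact at an existing node in state $s$ returns "correct" with probability $\alpha(s)$, creates a child in state $s'$ with probability $\Lambda(s,s')$, and is otherwise refused.

States are hidden, but each node displays its value of $f$. A node can be contacted only in waves after the one that created it. Let $\mathrm{TV}(m',r)$ be the largest total variation distance between the transcripts under the two hypotheses, over strategies with at most $m'$ contacts and $r$ waves.

We build cohorts from a base model as follows. There are no covariates. Replace each state by $M$ copies, which are the types, and set
$$K\{(s,l),(s',l')\}=\alpha(s)\,\mathbb 1\{(s,l)=(s',l')\}+\Lambda(s,s')/M .$$
Rename the types by a uniformly random permutation within each level set of $f$. Give every type the same number of recorded patients, at least $m$. Under hypothesis $b$, let the missing patients be a long, uniformly shuffled list whose type frequencies tend to $G_b(s)/M$.

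**Lemma 2.** *Suppose these cohorts belong to $\mathcal C$ for all large $M$ and all sufficiently long lists. Then for every integer $m'\ge m$,*
$$\mathcal E(m,r;\mathcal C)^2\ge\tfrac14(G_1f-G_0f)^2\,\{1-\mathrm{TV}(m',r)-m/m'\}.$$

*Proof.* Stop the design if it attempts more than $m'$ contacts. By Markov's inequality, this happens with probability at most $m/m'$ under either hypothesis. We simulate the stopped design by a tree strategy that does not depend on $b$.

Call a name *used* once it has been reported, or once a recorded patient bearing it has been scheduled for contact. At most $2m'$ names are ever used. Reveal the permutation only as names are used.

As the list grows, the reports of missing patients become i.i.d. with law $(G_b\bar K)(s)/M$. Given its state, such a report is a uniformly chosen copy. The same is true of a report generated by $\Lambda$. The copy bears a used name with probability at most $2m'/M$. Otherwise its name is uniform among the unused names with the same value of $f$, and the tree strategy can draw that name itself.

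The design may also contact a recorded patient with an unused name. The law of that patient's state is then within $O(m'/M)$, in total variation, of the uniform law on the states with that value of $f$. The strategy can draw this state itself and simulate all of its descendants.

The simulation therefore fails with probability $O(m'^2/M)$, plus a term that vanishes as the list grows. In the limit, the laws $P_0,P_1$ of the unstopped transcripts are at distance at most $\mathrm{TV}(m',r)+m/m'$, and the targets $\theta_b$ tend to $G_bf$. Finally, integrate the inequality
$$(\widehat\theta-\theta_0)^2+(\widehat\theta-\theta_1)^2\ge(\theta_1-\theta_0)^2/2$$
against the measure $\min(P_0,P_1)$. $\square$

The names may be taken to be distinct points of $[-1,1]$, arbitrarily close to their values of $f$. The lower bounds below thus also hold for the mean of a scalar outcome.

### B.2 The dependence on $m$ and $\kappa$ in Theorem 2

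Take states $(\sigma,y)\in\{\pm1\}^2$, with $f=y$, and put $\kappa_\sigma=(2+\sigma)\kappa$. A contact is correct with probability $(1+\kappa_\sigma)/2$ and otherwise yields state $(\sigma,-y)$. The resulting cohorts lie in $\mathcal C_\kappa$.

Let $G_0$ be uniform. For $0<\varepsilon\le1$, let
$$G_1(\sigma,y)=\frac14\Big(1+\frac{\varepsilon\sigma y}{2+\sigma}\Big).$$
Then $|G_1f-G_0f|=\varepsilon/3$. Also $G_0\bar K$ is uniform, and $(G_1\bar K)(\sigma,y)=(1+\varepsilon\kappa\sigma y)/4$.

The sign $\sigma$ is constant on each tree. Let $y_l$ be the value displayed at the root of tree $l$. Let $S_l$ be the current posterior mean of that tree's sign under hypothesis $0$. For any strategy, the likelihood ratio of the transcript is $\prod_l(1+\varepsilon\kappa y_lS_l)$.

Under hypothesis $0$, each $S_l$ is a martingale started at zero. A contact in tree $l$ reveals a $\pm1$ variable with mean $(2+\sigma)\kappa$. The resulting increment of $S_l$ has conditional variance
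$$\frac{\kappa^2(1-S_l^2)^2}{1-(2+S_l)^2\kappa^2}\le\frac{\kappa^2}{1-9\kappa^2}\le3\kappa^2 .$$
After at most $m'$ contacts, therefore, $\mathbb E_0\sum_ly_lS_l=0$ and $\mathbb E_0\sum_lS_l^2\le3\kappa^2m'$. Since $-\log(1+z)\le-z+z^2$ for $|z|\le1/4$, the Kullback–Leibler divergence is at most $3\varepsilon^2\kappa^4m'$.

Take $m'=4m$ and $\varepsilon=\min\{1,1/(10\kappa^2\sqrt m)\}$. Pinsker's inequality gives $\mathrm{TV}(m',\infty)\le1/4$. By Lemma 2, $\mathcal E\ge\varepsilon/(6\sqrt2)\ge\varepsilon/9$. $\square$

### B.3 The dependence on $r$ in Theorem 2

Let $r$ be finite and $q=(1-\kappa)/(1+\kappa)$. Take states $(\sigma,j)$ with $\sigma=\pm1$ and $0\le j\le r$, and put $f=\sigma\,\mathbb 1(j=r)$.

For $j<r$, a contact is correct with probability $(1+\kappa)/2$ and otherwise yields $(\sigma,j+1)$. For $j=r$, it is correct with probability $\kappa$ and is otherwise refused. The resulting cohorts lie in $\mathcal C_\kappa$.

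Let $w_j=(1-q)q^j$ for $j<r$, and let $w_r=q^r$. Let $G_b$ put mass $w_j$ on $((-1)^{j+b},j)$. Then $|G_1f-G_0f|=2q^r$. Moreover,
$$\frac{1+\kappa}2\,w_j=\frac{1-\kappa}2\,w_{j-1}\quad(1\le j<r),\qquad\kappa w_r=\frac{1-\kappa}2\,w_{r-1}.$$
So at each position $j\ge1$, the law $G_b\bar K$ gives equal mass to the two signs. The two root laws differ only in the sign at position $0$.

Within $r$ waves, a tree rooted at position $0$ reaches only positions up to $r-1$. There $f=0$, and nothing observable depends on $\sigma$. Hence $\mathrm{TV}(m',r)=0$ for every $m'$. Letting $m'\to\infty$ in Lemma 2 gives $\mathcal E\ge q^r$. $\square$

### B.4 Proof of Theorem 3(a)

Fix $m'$ and an integer $D>m'+1$. Take states $(\sigma,j)$ with $\sigma=\pm1$ and $j\in\{0,\dots,D-1\}$, and put $f=\sigma\,\mathbb 1(j=D-1)$. A contact is correct with probability $t$ and otherwise yields $(\sigma,j+1\bmod D)$.

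Here $\bar K=tI+(1-t)\Pi$ for a permutation matrix $\Pi$. Expanding in powers of $\Pi^{-1}$ gives $\|\bar K^{-1}\|_\infty\le1/(1-2t)$. Let $\Gamma$ be the matrix that averages over copies. Then
$$K^{-1}=t^{-1}I\otimes(I-\Gamma)+\bar K^{-1}\otimes\Gamma,$$
so the cohorts lie in $\mathcal W_t$.

Let $w_j\propto\{(1-t)/t\}^j$ sum to one, and let $G_b$ put mass $w_j$ on $((-1)^{j+b},j)$. Since $tw_j=(1-t)w_{j-1}$ for $j\ge1$, the root laws again differ only in the sign at position $0$. A tree rooted there cannot reach position $D-1$ with $m'$ contacts. So $\mathrm{TV}(m',\infty)=0$.

Finally, $|G_1f-G_0f|/2=w_{D-1}\ge(1-2t)/(1-t)$. Apply Lemma 2 and let $m'\to\infty$. $\square$

### B.5 The lower bound in Theorem 3(b)

Keep $a$, $\beta$ and $\psi$ from Section A.5, and let $m$ be large.

**Lemma 3.** *There is a finitely supported signed measure $\mu$ on $(0,1)$, of total variation at most $1$, such that*
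$$\sup_{k\ge0}\Big|\int\lambda^k\,d\mu\Big|\le\frac3{\sqrt m},\qquad\int\frac{d\mu}{\lambda+a}\ge m^{-\gamma}.$$

*Proof.* The zeros of $\psi$ in the disc are $z_j=\tanh\{(j+\frac12)\pi/(2\beta)\}$ for $j\in\mathbb Z$. At these points $\psi'(z_j)=-2\beta(-1)^j/(1-z_j^2)$. Define
$$\mu=\frac1\beta\sum_{j\ge0}(-1)^jz_j(1-z_j^2)\,\delta_{z_j^2}.$$
Comparing $\sum_j(1-z_j^2)$ with the integral of $\operatorname{sech}^2$ bounds the total variation by $1/\beta+2/\pi\le1$.

Let $\varphi(\lambda)$ be either $\lambda^k$ or $1/(\lambda+a)$. Integrate $z\varphi(z^2)/\psi(z)$ around the image under $\tanh$ of the rectangle
$$|\operatorname{Re}w|\le l\pi/(2\beta),\qquad|\operatorname{Im}w|\le\pi/4,$$
and let the integer $l$ tend to infinity. On the images of the vertical sides, $|\psi|\ge1$ and the lengths tend to zero. The horizontal sides map to the unit circle, where $|\psi|\ge\sinh(\beta\pi/2)\sim\sqrt m/2$.

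The residues at the $z_j$ sum to $-\int\varphi\,d\mu$. For $\varphi=1/(\lambda+a)$, the poles at $\pm\mathrm i\sqrt a$ contribute a further $1/\cosh(\gamma\log m)$. Hence
$$\Big|\int\lambda^kd\mu\Big|\le\frac1{\sinh(\beta\pi/2)},\qquad\Big|\int\frac{d\mu}{\lambda+a}-\frac1{\cosh(\gamma\log m)}\Big|\le\frac1{(1-a)\sinh(\beta\pi/2)}.$$
Since $\gamma<1/2$, the second integral is asymptotic to $2m^{-\gamma}$. Discarding a tail of total variation at most $1/m$ leaves a finitely supported measure with the stated properties. $\square$

We first use $\mu$ to build a base model with Gaussian states, and then discretize it.

*Step 1: the model.* Write $\mu=\sum_{j=1}^D\mu_j\delta_{\lambda_j}$. Put $c_j=|\mu_j|^{1/2}$, $h_j=\operatorname{sign}(\mu_j)c_j$ and $\lambda_0=0$. States are vectors $\xi=(\xi_0,\dots,\xi_D)$, and $\nu$ is the standard Gaussian law.

Let $B$ be the transition operator of
$$\xi_j'=\lambda_j\xi_j+(1-\lambda_j^2)^{1/2}\zeta_j,$$
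where the $\zeta_j$ are independent standard normal innovations. This operator is diagonal in the product Hermite basis, with eigenvalues in $[0,1]$. Take $\alpha\equiv t$ and $\Lambda=(1-t)B$.

Let $U=\xi_0+\sum_{j\ge1}c_j\xi_j$, which has variance at most $2$. Let $f$ be $U/\log m$, rounded to the nearest multiple of $1/m$ and clipped to $[-1,1]$. Then $\|f-U/\log m\|_{L_2(\nu)}\le1/m$.

*Step 2: the hypotheses.* Take $G_0=\nu$. Let $\varepsilon=1/\log m$. Let $\ell$ be the density, relative to $\nu$, of the Gaussian law in which each $\xi_j$ with $j\ge1$ is shifted by $\varepsilon h_j$. Put $g=\bar K^{-1}\ell$, which has mean one.

The component of $g$ of Hermite degree $k$ has $L_2$ norm at most $\varepsilon^k/t$. Gaussian hypercontractivity states that $\|P\|_{L_p}\le(p-1)^{k/2}\|P\|_{L_2}$ for such a component $P$ and any $p\ge2$ (Janson, 1997, Chapter 5). With $p=\log m$,
$$\|g-1\|_{L_p}\le t^{-1}\sum_{k\ge1}(\log m)^{-k/2}\le e^{-3}.$$
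Hence $\mathbb E_\nu\{|g-1|\,\mathbb 1(|g-1|>1)\}\le m^{-3}$.

Clip $g$ to $[0,2]$ and normalize it to obtain the density $g_1$ of $G_1$. Then $g_1\le3$ and $\|g_1-g\|_{L_1}\le2m^{-3}$. Since $\bar K$ is self-adjoint and Markov, $G_1\bar K$ has density $\bar Kg_1$, which is within $2m^{-3}$ of $\ell$ in $L_1$. Also $G_0\bar K=\nu$.

*Step 3: separation.* With inner products in $L_2(\nu)$,
$$\langle g-1,U\rangle=\langle\ell,\bar K^{-1}U\rangle=\varepsilon\sum_{j\ge1}\frac{c_jh_j}{t+(1-t)\lambda_j}=\frac{\varepsilon}{1-t}\int\frac{d\mu}{\lambda+a}\ge\varepsilon m^{-\gamma}.$$
It follows that $G_1f-G_0f\ge m^{-\gamma}/\log^2m-O(1/m)$.

*Step 4: indistinguishability.* Take $m'=4m$. Replacing the root density under hypothesis $1$ by $\ell$ changes the law of the transcript by $O(m^{-2})$ in total variation.

Now give the strategy extra information. Reveal $U$ at every node. For the coordinates $j\ge1$, reveal also the unshifted root values and all innovations. These last variables have the same law under both hypotheses.

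Given them, the value of $U$ at a new node of depth $k$ is normal with variance one, because $\xi_0$ is drawn afresh. Its mean differs between the hypotheses by
$$\varepsilon\sum_{j\ge1}c_jh_j\lambda_j^k=\varepsilon\int\lambda^kd\mu.$$
At most $4m$ nodes are created. By the chain rule and Lemma 3, the Kullback–Leibler divergence is at most $18\varepsilon^2$ for every adaptive strategy. Thus $\mathrm{TV}(4m,\infty)\le1/8$ for large $m$.

*Step 5: discretization.* Keep $m$ fixed. Take increasing finite partitions that refine the level sets of $f$ and generate the Borel sets, and discard null cells. For each partition, let $\Gamma$ be the conditional expectation under $\nu$. Form the finite base model whose states are the cells, with $\alpha\equiv t$, $\Lambda=(1-t)\Gamma B\Gamma$, and $G_b$ given by the masses of the cells. The values $G_bf$ are unchanged.

The probability of any transcript is built from finitely many products of bounded functions and applications of $\Gamma B\Gamma$, integrated against the root density. Since $\Gamma\to I$ strongly in $L_2(\nu)$, this probability converges to its Gaussian counterpart. There are only finitely many transcripts and deterministic strategies with at most $4m$ contacts, and randomization cannot increase the largest distance. So some finite partition has $\mathrm{TV}(4m,\infty)\le1/4$.

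The operator $\Gamma B\Gamma$ is self-adjoint and positive semidefinite. The mechanism built from it in Section B.1 is therefore reversible for $\nu(s)/M$, with eigenvalues at least $t$. Because $g_1\le3$, the type frequencies are at most $4\nu(s)/M$ for long lists. These cohorts lie in $\mathcal V_t$, and Lemma 2 with $m'=4m$ gives
$$\mathcal E(m,\infty;\mathcal V_t)\ge c\,m^{-\gamma}/\log^2m.\qquad\square$$
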